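# Optimal Learning Rates of Radial Kernels for the Neumann Boundary Problem with Incompatible Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-regularized algorithm of Ran and Sheng fits $m$ noisy values of a function $f^*$ in the unit ball of $\mathbb R^d$, together with about $m$ values of a Neumann datum $g$ on the unit sphere. It does not require $g$ to be the normal derivative of $f^*$. We determine the best rate it can reach with a radial kernel. Over all kernels with nonincreasing spectral density and all tuning parameters, the optimal mean squared error for smooth data is $m^{-\alpha_d+o(1)}$, where $\alpha_2=\alpha_3=1$, $\alpha_4=5/6$, $\alpha_5=5/8$ and $\alpha_d=6/(d+6)$ for $d\ge6$. Sums of two Matérn kernels attain the exponent for $d\le6$, and the Gaussian kernel attains it for $d\ge6$. A fixed kernel built from Sobolev orthogonal polynomials gives $O(m^{-6/(d+5)})$, and so beats all these radial kernels when $d\ge6$.

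## Keywords

Neumann Boundary Value, Incompatible Data, Radial Kernel, Learning Rate, Lower Bound, Markov Inequality

## 1. Introduction

Kernel methods that combine function values with differential information have received much attention (see e.g. [1]-[4]). Correct information, whether an equation or a boundary value, can speed up learning (see [2] [4] [5]). Misspecified constraints are listed as an open question in [4], and minimax rates for equations that hold approximately inside the domain have since been found in [6] [7].

A wrong condition on the boundary behaves differently, because it can be met within a thin layer. In one variable it is classical that such layers limit the rates of smoothing splines and trigonometric series (see [8] [9]). Those results concern prescribed estimators. Lower bounds for whole families of kernels are known in other settings, such as interpolation with Laplace kernels [10] and rotation invariant kernels in growing dimension [11].

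Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, let $S$ be the unit sphere, and let $\partial f=x\cdot\nabla f|_S$. Ran and Sheng [1] consider the problem

$$f=f^*\ \text{ in }B,\qquad \partial f=g\ \text{ on }S.\tag{1}$$

We take $x_1,\dots,x_m$ uniform in $B$ and $x_{m+1},\dots,x_{m+l}$ uniform on $S$, all independent, with $c_1\le l/m\le c_2$ as in [1]. One observes $g(x_{m+j})$ and $y_i=f^*(x_i)+\eta_i$. The $\eta_i$ are i.i.d. and independent of the design, with mean zero and variance $\sigma^2>0$. Write $\|\cdot\|_B,\|\cdot\|_S$ for the $L^2$ norms of the two uniform distributions, and $\|\cdot\|_m,\|\cdot\|_l$ for their empirical versions. For a kernel $K$ with reproducing kernel Hilbert space $H_K$, the algorithm is

$$\tilde f=\arg\min_{f\in H_K}\ \|f-y\|_m^2+\gamma\|\partial f-g\|_l^2+\lambda\|f\|_K^2.\tag{2}$$

In [1] the weight is $\gamma=1$. We use the mean square form of the error considered there:

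$$\mathcal R(f^*,g)=E\big(\|\tilde f-f^*\|_B^2+\|\partial\tilde f-g\|_S^2\big).\tag{3}$$

Two features of [1] are unusual. Its main theorem allows *incompatible* data, $g\ne\partial f^*$, although the approximation error is not estimated in that case. Its kernel is also specially built for the ball. This raises a question for which we have found no earlier treatment: *how well can ordinary radial kernels learn incompatible data, and does the special kernel gain anything over them?* We show that the best exponent of radial kernels with nonincreasing spectral density is

$$\alpha_d=\min\Big\{1,\ \max\Big\{\frac5{2(d-1)},\ \frac6{d+6}\Big\}\Big\},\tag{4}$$

and that a kernel of [1] is strictly better when $d\ge6$.

Sections 2.1 and 2.2 describe the two families of kernels, and Section 2.3 gives an error decomposition. The main results are stated in Section 2.4 and discussed in Section 2.5. Section 3 contains the lemmas and Section 4 the proofs. The known inequalities we use are collected in the Appendices.

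The letters $c,C$ denote positive constants independent of $m$, and $a\sim b$ means $ca\le b\le Ca$. We write $\Pi_k$ for the polynomials of degree at most $k$ and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$.

## 2. Kernels, Error Analysis and Main Results

### 2.1. Notions on Radial Kernels

Let $\mathcal M$ be the class of nonzero kernels

$$K(x,y)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}\Phi(|\xi|)\,d\xi,\tag{5}$$

where $\Phi\ge0$ is nonincreasing on $(0,\infty)$ and $\int(1+|\xi|^2)\Phi(|\xi|)\,d\xi<\infty$. The class contains the Gaussian, inverse multiquadric and twice differentiable Matérn kernels of every length scale, and their positive combinations.

We regard $H_K$ as a subspace of $C^1(\mathbb R^d)$ with $\|f\|_K^2=(2\pi)^{-d}\int|\hat f|^2/\Phi$. Restricting it to $B$ does not change the estimator. Let $PW_\omega$ be the set of real $f\in L^2(\mathbb R^d)$ with $\hat f$ supported in $|\xi|\le\omega$. By monotonicity,

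$$\|f\|_K^2\le\frac{\|f\|_2^2}{\Phi(\omega)}\ \text{ if }f\in PW_\omega,\qquad \|f\|_2^2\le\Phi(\omega)\|f\|_K^2\ \text{ if }\hat f=0\text{ on }|\xi|\le\omega.\tag{6}$$

### 2.2. Kernels from Sobolev Orthogonal Polynomials

For $\mu\ge0$ put $W_\mu(x)=(1-|x|^2)^\mu$ and

$$\|f\|_\mu^2=\int_Bf^2W_\mu\,dx,\qquad\|f\|_*^2=\|f\|_\mu^2+\int_S(\partial f)^2\,dS.$$

Let $\mathcal V_k$ be the orthogonal complement of $\Pi_{k-1}$ in $\Pi_k$ for $\|\cdot\|_*$ (see [12]), and let $P_k$ be its reproducing kernel. The kernel of [1] with power coefficients is

$$K^{\mu,s}(x,y)=\sum_{k\ge0}(k+1)^{-2s}P_k(x,y).\tag{7}$$

Assume $s>\mu+(d+5)/2$. By Proposition A1, $\|p\|_{C^1(B)}\le Ck^{\mu+(d+5)/2}\|p\|_\mu$ on $\Pi_k$. Summing over dyadic blocks shows that every series $f=\sum p_k$ with $p_k\in\mathcal V_k$ and $\|f\|_K^2=\sum(k+1)^{2s}\|p_k\|_*^2<\infty$ converges in $C^1(B)$. These series form the space of (7). With $E_k(f)=\min_{p\in\Pi_k}\|f-p\|_*$, we have for $f\in C^1(B)$

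$$\|f\|_K^2\le C\Big(\|f\|_*^2+\sum_{k=1,2,4,\dots}k^{2s}E_k(f)^2\Big).\tag{8}$$

### 2.3. Error Decomposition

Define the quadratic forms

$$Q(f)=\lambda\|f\|_K^2+\|f\|_B^2+\gamma\|\partial f\|_S^2,\qquad \hat Q(f)=\lambda\|f\|_K^2+\|f\|_m^2+\gamma\|\partial f\|_l^2.\tag{9}$$

We have $\tilde f=u+\zeta$, where $u$ is the output of (2) without noise and $\hat Q(\zeta,f)=\langle\eta,f\rangle_m$ for all $f\in H_K$. Hence

$$\mathcal R(f^*,g)=E\big(\|u-f^*\|_B^2+\|\partial u-g\|_S^2\big)+E\big(\|\zeta\|_B^2+\|\partial\zeta\|_S^2\big).\tag{10}$$

The $K$-functional of [1] is

$$\mathcal K(f^*,g,\lambda)=\inf_{f\in H_K}\big(\|f-f^*\|_B^2+\|\partial f-g\|_S^2+\lambda\|f\|_K^2\big).$$

The next bound is of the standard effective dimension type (cf. [13] [4] [7]).

**Proposition 2.1.** *Let $\gamma=1$, let $f^*,g$ be bounded, and let $A,\Lambda\ge1$. Suppose that for a function $\tau\le\Lambda$ and all $f\in H_K$,*

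$$f(x)^2\le\tau(x)Q(f)\ \text{ on }B,\qquad(\partial f)^2\le\Lambda Q(f)\ \text{ on }S,\qquad\|f\|_{C^1(B)}^2\le A\lambda\|f\|_K^2.\tag{11}$$

1) *The complement of the event $\mathcal E=\{\hat Q\ge Q/2\}$ contributes at most $CA\Lambda e^{-cm/\Lambda}$ to (3).*

2) *We have* $\displaystyle\mathcal R(f^*,g)\le C\Big(\mathcal K(f^*,g,\lambda)+\frac1m\int_B\tau\,dx+A\Lambda e^{-cm/\Lambda}\Big).$

*Proof.* It is given in Section 4.

### 2.4. Learning Rates

Let $\chi(x)=(x^1)^3$, where $x=(x^1,\dots,x^d)$. Let $\mathcal F$ be any bounded subset of $C^\infty(B)\times C^\infty(S)$ that contains the pairs $(0,1)$ and $(\chi,0)$.

**Theorem 2.1.** *For every $d\ge2$, as $m\to\infty$,*

$$\inf_{K\in\mathcal M,\ \lambda>0,\ \gamma>0}\ \sup_{(f^*,g)\in\mathcal F}\mathcal R(f^*,g)=m^{-\alpha_d+o(1)}.\tag{12}$$

*More precisely, the following hold.*

1) *For each $\kappa>0$ there is $m_0$ such that, for all $m\ge m_0$, $K\in\mathcal M$ and $\lambda,\gamma>0$,*
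$$\max\{\mathcal R(0,1),\mathcal R(\chi,0)\}\ge m^{-\alpha_d-\kappa}.$$

2) *Let $0<\varepsilon<1$, $\omega=m^{(1-\varepsilon)/(d-1)}$, $\lambda=\gamma=1$, and*
$$\Phi(\rho)=m(1+\rho^2)^{-s}+\omega^{-7/4}(1+\rho^2/\omega^2)^{-s},\tag{13}$$
*with a sufficiently large integer $s=s(\varepsilon,d)$. Then $\sup_{\mathcal F}\mathcal R\le Cm^{3\varepsilon}\big(m^{-1}+m^{-5/(2d-2)}\big)$.*

3) *Let $K(x,y)=e^{-|x-y|^2/2}$, $\gamma=1$, $n=\lceil m^{1/(d+6)}\rceil$ and $\lambda=n^{-2n}$. Then $\sup_{\mathcal F}\mathcal R\le Cm^{-6/(d+6)}$.*

**Theorem 2.2.** *Let $K=K^{\mu,s}$ with $\mu+(d+5)/2<s<d\mu$. Take $\gamma=1$, $n=\lceil m^{1/(d+5)}\rceil$ and $\lambda=n^{-2(s-\mu)}$. Then*

$$\sup_{\mathcal F}\mathcal R\le Cm^{-6/(d+5)}.\tag{14}$$

The choice $\mu=2$, $s=d+2$ gives the following.

**Corollary 2.1.** *For $d\ge6$, the risk over $\mathcal F$ of every kernel in $\mathcal M$, with any parameters, exceeds that of the fixed kernel $K^{2,d+2}$, tuned as above, by a factor of at least $m^{6/((d+5)(d+6))-o(1)}$.*

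### 2.5. Further Discussions

1) The two exponents in (4) have the following informal meaning. Polynomials of degree $n$ absorb the mismatch in a layer of width $n^{-2}$. This costs $n^{-6}$ in squared error, and the variance is $n^d/m$. Alternatively, a weak component of spectral height $t\ll1$ up to frequency $\omega$ leaves the squared boundary error $(t\omega^3)^{-2}$ and adds the variance $t^2\omega^d/m$. The boundary sample limits $\omega$ to $m^{1/(d-1)}$. Part 1) of Theorem 2.1 shows that no kernel in $\mathcal M$ improves on the better of these two mechanisms.

2) The loss for $d\ge4$ is caused by incompatibility. For compatible smooth pairs, the first term of (13) alone gives the risk $O(m^{-1+C/s})$ in every dimension, by Proposition 2.1 and the interpolation inequality used in (26) below.

3) The kernel in (12) may depend on $m$, $\sigma$ and $\mathcal F$, and $\lambda$ may be arbitrarily small. We do not treat kernels chosen from the data or nonmonotone spectral densities. We do not determine the factor $m^{o(1)}$, nor claim that (14) is sharp.

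4) Several tools come from earlier work. The monotonicity of the variance in the ridge parameter is used as in [14], and the leave-one-out arguments are in the spirit of [15]. Kernels with a smooth part and a narrow part appear in [16], where the narrow part absorbs noise. In (13) it must instead be resolved by the boundary sample.

## 3. Lemmas

Replacing $K$ by $K/\lambda$, we assume in Lemmas 3.2-3.5 that $\lambda=1$. There $K\in\mathcal M$ and $\gamma>0$ are arbitrary, $m$ is large, and no constant depends on $K$ or $\gamma$.

Fix a radial Schwartz function $\varphi$ with $\varphi(0)=1$ and with $\hat\varphi\ge0$ supported in $B$. Then $\varphi>0$ on $B$. We often use the fact that multiplication by a polynomial does not enlarge the support of a Fourier transform.

**Lemma 3.1.** *There are $c,C_1>0$, depending only on $d$, with the following properties.*

1) *For $\omega\ge2$, $PW_\omega$ has a subspace of dimension at least $c\omega^d$ on which $\partial f=0$ and $\|f\|_B^2\ge c\|f\|_2^2$.*

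2) *For an integer $n\ge1$ and $0<\omega\le n$, $PW_\omega$ has a subspace of dimension at least $cn^d$ on which $\partial f=0$ and $\|f\|_B^2\ge(\omega/(2n))^{C_1n}\|f\|_2^2$.*

*Proof. Proof of 1).* Take $f=(1-|x|^2)^2\varphi p$, where $p$ is a trigonometric polynomial of period $a=1/(2\sqrt d)$ in each variable, with frequencies in $|\xi|\le\omega-1$. Since $[0,a]^d\subset\frac12B$, we have $\|f\|_2^2\le C\int_{[0,a]^d}p^2\le C\|f\|_B^2$.

*Proof of 2).* Put $N=n+5$ and $a=\omega/(N\sqrt d)\le1$. For $p\in\Pi_n$ let

$$P=(1-|x|^2)^2p,\qquad f=P\prod_{i=1}^d\Big(\frac{\sin ax^i}{ax^i}\Big)^N.$$

The coefficient bound of Proposition A1 and the inequality $|\sin(at)/(at)|\le2/(a(1+|t|))$ give

$$|f(x)|\le C^n(2/a)^{Nd}\|P\|_B\prod_i(1+|x^i|)^{-1}.$$

So $f\in PW_\omega$. Also $\|f\|_B\ge(\sin1)^{Nd}\|P\|_B$. The claim follows because $2n/\omega\ge2$. ∎

To cover kernels that nearly interpolate, we introduce a normalization. Define

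$$\Lambda(w)=\sup_{x\in B}\ \sup_{0\ne f\in H_K}\frac{f(x)^2}{w^{-1}\|f\|_K^2+\|f\|_B^2}.\tag{15}$$

This function is nondecreasing, while $\Lambda(w)/w$ is nonincreasing and bounded. Hence $\Lambda$ is continuous and $\Lambda(0+)=0$. From now on, $w$ is the largest number in $(0,1]$ with $\Lambda(w)\le m/\log^2m$. Equality holds if $w<1$. Put

$$T=w\Phi,\qquad\|f\|_T^2=w^{-1}\|f\|_K^2.$$

Then (6) holds with $T$ and $\|\cdot\|_T$ in place of $\Phi$ and $\|\cdot\|_K$.

**Lemma 3.2.** *If $\partial f=0$ and $\|f\|_B^2\ge\theta\|f\|_T^2$ on an $N$-dimensional subspace of $H_K$, then*

$$E\|\zeta\|_B^2\ge c\,\sigma^2N\min\{\theta,1\}^2/m.$$

*Proof.* Condition on the boundary points, and give $H_K$ the squared norm $w^{-1}(\|f\|_K^2+\gamma\|\partial f\|_l^2)$. In this space let $k_x$ represent evaluation at $x$, and let $\Sigma,\hat\Sigma$ represent the forms $\|f\|_B^2,\|f\|_m^2$. By the min-max principle, $\Sigma$ has $N$ eigenvalues at least $\theta$. Since $\zeta=(\hat\Sigma+w)^{-1}\frac1m\sum\eta_ik_{x_i}$ and $w\le1$,

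$$E_\eta\|\zeta\|_B^2=\frac{\sigma^2}m\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+w)^{-2}\big]\ge\frac{\sigma^2}m\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+1)^{-2}\big]=\frac{\sigma^2}{m^2}\sum_{i=1}^m\|(\hat\Sigma+1)^{-1}k_{x_i}\|_B^2.$$

The operator $G=(\hat\Sigma-\frac1mk_{x_1}\otimes k_{x_1}+1)^{-1}$ is independent of $x_1$. The vectors $(\Sigma+1)^{-1/2}k_x$ have squared norm at most $m/\log^2m$. By Proposition A2, with probability at least $1/2$,

$$\tfrac12(\Sigma+1)^{-1}\preceq G\preceq2(\Sigma+1)^{-1}.$$

On this event the denominator in $(\hat\Sigma+1)^{-1}k_{x_1}=Gk_{x_1}/(1+\langle k_{x_1},Gk_{x_1}\rangle/m)$ is at most $2$. Moreover,

$$E_{x_1}\|Gk_{x_1}\|_B^2=\|\Sigma^{1/2}G\Sigma^{1/2}\|_{HS}^2\ge\tfrac14\operatorname{tr}\big[\Sigma^2(\Sigma+1)^{-2}\big]\ge\frac{N\theta^2}{4(1+\theta)^2}.$$

The $m$ summands above have the same expectation, and the lemma follows. ∎

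**Lemma 3.3.** *Let $n\ge2$ be an integer and $\varepsilon>0$. Suppose that*

$$T(\omega)\le(2n/\omega)^{C_1n}\ \text{ for }0<\omega\le n,\qquad T(n)\le C_2.\tag{16}$$

*Then, with sums over $\omega\in\{n,2n,4n,\dots\}$, every $f\in H_K$ satisfies*

$$\sup_Bf^2\le C\Big(n^{d+1}+\sum\omega^dT(\omega)\Big)\big(\|f\|_B^2+\|f\|_T^2\big),\tag{17}$$

$$\|\partial f\|_S^2\le Cn^{6+3\varepsilon}\|f\|_B^2+C\Big(1+\sum\omega^3T(\omega)\Big)\|f\|_T^2.\tag{18}$$

*Proof.* Let $f_\omega$ be the part of $f$ with frequencies $\omega<|\xi|\le2\omega$. Then $\|f_\omega\|_2^2\le T(\omega)\|f_\omega\|_T^2$ and $\sum\|f_\omega\|_T^2\le\|f\|_T^2$. Write the part with $|\xi|\le n$ as $p+r$, where $p$ is its Taylor polynomial at $0$ of degree $N=\lceil(4e+C_1)n\rceil$.

For $|\xi|\le n$, the Taylor remainder of $e^{ix\cdot\xi}$ and its gradient are bounded on $B$ by $|\xi|^{N+1}/N!\le n2^{-N}(|\xi|/(2n))^N$. The Cauchy-Schwarz inequality and (16) give

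$$\|r\|_{C^1(B)}^2\le Cn^{d+2}4^{-N}\|f\|_T^2\le C\|f\|_T^2.$$

Since $f=p+r+\sum f_\omega$ and $T(n)\le C_2$, we get $\|p\|_B\le\|f\|_B+C\|f\|_T$. Now (17) follows from $\sup_Bp^2\le Cn^{d+1}\|p\|_B^2$ and $\sup|f_\omega|\le C\omega^{d/2}\|f_\omega\|_2$.

For (18), put $\delta=n^{-2-\varepsilon}$ and choose an integer $j$ with $\varepsilon(j-1)\ge(d+5)/2$. Let $\psi$ be a polynomial such that $\int_0^1\psi q\,dt=-q'(0)$ for all polynomials $q$ of degree less than $j$. Define

$$D_\delta F(x)=\delta^{-1}\int_0^1\psi(t)F((1-\delta t)x)\,dt,\qquad x\in S.$$

The Cauchy-Schwarz inequality gives $\|D_\delta f\|_S\le C\delta^{-3/2}\|f\|_B$. Taylor's formula and Markov's inequality give

$$\|(\partial-D_\delta)p\|_S\le C\delta^{j-1}n^{2j+(d+1)/2}\|p\|_B\le C\|p\|_B.$$

Since $\int_0^1\psi\,dt=0$, every $F\in C^1(B)$ satisfies

$$\|(\partial-D_\delta)F\|_S\le C\sup_{1/2\le\rho\le1}\|(\nabla F)(\rho\,\cdot)\|_S.$$

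For $F=r$ this is at most $C\|f\|_T$. For $F=f_\omega$ it is at most $C\omega^{3/2}\|f_\omega\|_2$, by the trace inequality $\|v(\rho\,\cdot)\|_S^2\le C\|v\|_2(\|v\|_2+\|\nabla v\|_2)$. Adding these bounds in $\partial f=D_\delta f+(\partial-D_\delta)(p+r+\sum f_\omega)$ and applying the Cauchy-Schwarz inequality to the sum proves (18). ∎

For a design point $z$, put $L_zf=f(z)$ if $z$ is an interior point and $L_zf=\partial f(z)$ if $z\in S$.

**Lemma 3.4.** *Let $d\ge4$, $\varepsilon>0$ and $\omega\ge m^{1/(d-1)+\varepsilon}$. Let $Z$ be the design with one more independent boundary point. With probability at least $0.95$ there are $e_z\in PW_\omega$, $z\in Z$, such that $L_{z'}e_z=\delta_{zz'}$ for all $z,z'\in Z$ and*

$$\Big(\sum_{z\in Z\cap S}\|e_z\|_2^4\Big)^{1/2}\le Cm^{1/2+1/(d-1)}\omega^{-d-2}.$$

*Proof.* Choose $\nu=\nu(\varepsilon,d)\in(0,1)$ so small that $r=\omega^{\nu-1}$ satisfies $mr^{d-1}\le m^{-\nu}$, and put $k=\lceil2/\nu\rceil$. Let $Z_z$ be the set of the other points of $Z$ within distance $r$ of $z$. Each design point lies within distance $t$ of a given point with probability at most $Ct^{d-1}$. By a union bound, with probability $1-O(1/m)$ every $Z_z$ has at most $k$ elements and all mutual distances are at least $1/m$. We work on this event.

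Let $a_{zz'}(x)=1-(x-z)\cdot(z'-z)/|z'-z|^2$, and define functions in $PW_\omega$ by

$$e_z^0(x)=\begin{cases}\frac12(|x|^2-1)\,\varphi(\omega(x-z))\prod_{z'\in Z_z}a_{zz'}(x),&z\in S,\\[2pt] \varphi(\omega(x-z))\prod_{z'\in Z_z}a_{zz'}(x)^2,&z\notin S.\end{cases}$$

Then $\|e_z^0\|_2\le Cm^{2k}$, and $L_{z'}e_z^0=\delta_{zz'}$ if $|z-z'|\le r$. Otherwise $|L_{z'}e_z^0|\le C_Nm^{2k}\omega^{1-\nu N}$ for every $N$. As $m\le\omega^{d-1}$, the matrix $(L_{z'}e_z^0)$ differs from the identity by less than any fixed power of $1/\omega$. Inverting it gives the functions $e_z$, with $\|e_z-e_z^0\|_2\le\omega^{-d-2}$.

For $z\in S$, the substitution $x=z+y/\omega$ now gives

$$\|e_z\|_2^2\le C\omega^{-d-2}\Delta_z^2,\qquad\Delta_z=\prod_{z'\ne z}\max\Big\{1,\frac1{\omega|z-z'|}\Big\}.$$

Define $q<2$ by $1/q=1/2+1/(d-1)$. Then $2q<d-1$, because $d\ge4$. Given $z$, the factors of $\Delta_z$ are independent under the original law of the design, so

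$$E\Delta_z^{2q}\le(1+C\omega^{1-d})^{m+l}\le C.$$

Hence, with probability at least $0.99$, $(\sum\Delta_z^4)^{1/2}\le(\sum\Delta_z^{2q})^{1/q}\le Cm^{1/q}$. ∎

**Lemma 3.5.** *Let $d\ge4$, and suppose that $\mathcal R(0,1)\le R$ and $\mathcal R(\chi,0)\le R$, where $R$ is below a small constant. Let $u$ be the noise-free output for $(0,1)$.*

1) *We have $E\|u\|_K^2\le CR^{1/2}$.*

2) *For each $\omega\ge m^{1/(d-1)+\varepsilon}$, with probability at least $0.9$,*
$$\omega^{d+2}\Phi(\omega)\|u\|_K^2\le CR^{1/2}m^{d/(d-1)}.$$

*Proof.* Add one independent point, interior or boundary, to the design and call the result $Z$. Put $\pi_z=1/m$ at interior points and $\pi_z=\gamma/l$ at boundary points. For either of the two pairs, let $y_z$ be the noise-free data. Let $u^+$ minimize $\|f\|_K^2+\sum_Z\pi_z(L_zf-y_z)^2$, let $J$ be the minimum, and put $\beta_z=\pi_z(y_z-L_zu^+)$. The normal equations give

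$$\langle u^+,f\rangle_K=\sum_Z\beta_zL_zf,\qquad J=\sum_Z\beta_zy_z.\tag{19}$$

The added point can only increase the minimum. So $J$ bounds both $\|u^+\|_K^2$ and the squared norm of the original noise-free output.

Let $r_z$ be the residual at $z$ of the minimizer computed without $z$. By the Sherman-Morrison formula,

$$\beta_z=\frac{r_z}{\pi_z^{-1}+c_z},\qquad c_z=\sup_f\frac{(L_zf)^2}{\|f\|_K^2+\sum_{z'\ne z}\pi_{z'}(L_{z'}f)^2}.\tag{20}$$

If $z$ has the same type as the added point, then $Z\setminus\{z\}$ has the law of the original design and is independent of $z$. In that case $Er_z^2\le R$ by (10).

*Proof of 1).* Add an interior point. For both pairs, (20) gives $E\sum_{z\notin S}|\beta_z|\le2R^{1/2}$.

First take the pair $(\chi,0)$. By (19), $EJ\le2R^{1/2}$. So some realization $v$ of the noise-free output has $\|v\|_K^2\le6R^{1/2}$ and $\|v-\chi\|_B^2\le3R$. Its distance from $\Pi_2$ in $\|\cdot\|_B$ is therefore bounded below. Subtract from $v$ the quadratic Taylor polynomial of its part with $|\xi|\le1$. This gives

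$$c\le C\|v\|_K^2\Big(\int_{|\xi|\le1}|\xi|^6\Phi(|\xi|)\,d\xi+\Phi(1)\Big)\le CR^{1/2}\sup_{0<\rho\le1}\rho^{d+4}\Phi(\rho).$$

Choose $\rho\le1$ with $\rho^{d+4}\Phi(\rho)\ge cR^{-1/2}$, fix $x_0\in S$, and let

$$f(x)=\tfrac12(|x|^2-1)\varphi(\rho x)/\varphi(\rho x_0).$$

Then $\partial f=1$, $|f|\le C$ on $B$, and $\|f\|_K^2\le C\rho^{-d-4}/\Phi(\rho)\le CR^{1/2}$.

Now take the pair $(0,1)$. By (19),

$$J=\sum_{z\in S}\beta_zL_zf=\langle u^+,f\rangle_K-\sum_{z\notin S}\beta_zf(z)\le\frac J2+\frac12\|f\|_K^2+C\sum_{z\notin S}|\beta_z|.$$

Hence $EJ\le CR^{1/2}$.

*Proof of 2).* We may assume $\Phi(\omega)>0$. Add a boundary point, and use $e_z$ from Lemma 3.4 as a test function in (20). This gives $c_z\ge\Phi(\omega)/\|e_z\|_2^2$, and so

$$\Phi(\omega)J\le\Big(\sum_{z\in S}r_z^2\Big)^{1/2}\Big(\sum_{z\in S}\|e_z\|_2^4\Big)^{1/2}.$$

The first sum is at most $CmR$ with probability at least $0.95$, and Lemma 3.4 bounds the second. ∎

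The last two lemmas serve the upper bounds. The first is a form of the trace theorem with a parameter (cf. [17]).

**Lemma 3.6.** *Let $Y$ be a spherical harmonic of degree $k$ with $\|Y\|_S=1$, and let $L_Y$ be the distribution $f\mapsto\langle Y,\partial f\rangle_S$. For a fixed integer $a\ge2$, uniformly in $Y$ and $\omega\ge1$,*

$$\int|\hat L_Y(\xi)|^2(\omega^2+|\xi|^2)^{-a}\,d\xi\sim(\omega+k)^{3-2a}.$$

*Proof.* The integral is comparable to $\sup_fL_Y(f)^2/\|f\|^2$, where $\|f\|^2=\sum_{j\le a}\omega^{2(a-j)}\|\nabla^jf\|_2^2$. Put $N=\omega+k$.

Take $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi'(0)=1$. The function $f=N^{-1}\psi(N(|x|-1))Y(x/|x|)$ has $L_Y(f)=1$ and $\|\nabla^jf\|_2^2\le CN^{2j-3}$. This gives the lower bound.

For a general $f$, put $F(\rho)=\langle Y,f(\rho\,\cdot)\rangle_S$. With norms of $F$ taken in $L^2(\frac12,1)$, the angular and radial derivatives of $f$ give $N^a\|F\|+\|F^{(a)}\|\le C\|f\|$. The upper bound follows from the one-dimensional inequality $F'(1)^2\le C(N^3\|F\|^2+N^{3-2a}\|F^{(a)}\|^2)$. ∎

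**Lemma 3.7.** *Fix $\mu\ge0$. For $n\ge2$ there is $b_n\in\Pi_n$ with $b_n=0$ and $\partial b_n=1$ on $S$, $|b_n|\le1$ on $B$, $\|b_n\|_B\le Cn^{-3}$ and $\|b_n\|_\mu\le Cn^{-\mu-3}$.*

*Proof.* Let $j=\lceil\mu\rceil+3$ and $\nu=1+\lfloor(n-2)/(2j)\rfloor\sim n$. With $|x|^2=\cos\vartheta$, take

$$b_n(x)=\frac{|x|^2-1}2\Big(\frac{\sin(\nu\vartheta/2)}{\nu\sin(\vartheta/2)}\Big)^{2j}.$$

Its degree is $2+2j(\nu-1)\le n$. With $t=1-|x|^2$ we have $|b_n|\le t\min\{1,(2/(\nu^2t))^j\}$, and integration gives the bounds. ∎

## 4. Proofs

*Proof of Proposition 2.1.* Give $H_K$ the inner product $Q$, and apply Proposition A2 to the interior sample and to the boundary sample. This gives $P(\mathcal E^c)\le C\Lambda e^{-cm/\Lambda}$. Comparison with $f=0$ in (2) gives $\lambda\|\tilde f\|_K^2\le\|y\|_m^2+\|g\|_l^2$. So the risk conditional on the design is at most $CA$, which proves 1).

Let $F$ be the noise-free objective. For any $v\in H_K$ we have $F(v)=F(u)+\hat Q(v-u)$, so $Q(v-u)\le2F(v)$ on $\mathcal E$. Taking expectations and minimizing over $v$ bounds the first term of (10), on $\mathcal E$, by $C\mathcal K(f^*,g,\lambda)$.

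For a closed subspace $V$, let $\zeta_V$ be the $\hat Q$-orthogonal projection of $\zeta$ onto $V$. The definition of $\zeta$ gives

$$E_\eta\hat Q(\zeta_V)=\frac{\sigma^2}m\operatorname{df}(V),\qquad\operatorname{df}(V)=\frac1m\sum_{i=1}^m\sup_{f\in V}\frac{f(x_i)^2}{\hat Q(f)}.\tag{21}$$

On $\mathcal E$ we have $\operatorname{df}(H_K)\le\frac2m\sum\tau(x_i)$. This bounds the second term of (10) and proves 2). ∎

*Proof of Theorem 2.1.* Formula (12) follows from the three parts.

*Proof of 1).* Let first $d\le3$. For the pair $(\chi,0)$ we have $\langle\tilde f,\chi\rangle_B=\sum a_iy_i$, where the $a_i$ depend only on the design. If $\mathcal R(\chi,0)\le\|\chi\|_B^2/4$, then $E\sum a_i\chi(x_i)\ge\|\chi\|_B^2/2$. Hence $E\sum a_i^2\ge c/m$, and $E\|\zeta\|_B^2\ge c\sigma^2/m$.

Now let $d\ge4$. We may assume $\alpha_d+\kappa<1$. Put $R=m^{-\alpha_d-\kappa}$, and suppose that for arbitrarily large $m$ some $K$ and $\gamma$ make both risks at most $R$, with $\lambda=1$. Let

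$$\varepsilon=\frac\kappa{4d},\qquad\Omega=m^{1/(d-1)+\varepsilon},\qquad n=\lceil A(mR)^{1/d}\rceil,$$

where $A$ is a large constant. Then $2\le n\le\Omega$ for large $m$. The inequalities $\alpha_d\ge6/(d+6)$ and $\alpha_d\ge5/(2d-2)$ give

$$\big(n^3+n^{d/2}\Omega^{3-d/2}+\Omega\big)R^{1/2}\le Cm^{-\kappa/2}.\tag{22}$$

Indeed, the three terms are bounded by constant multiples of $m^{3/d}R^{(d+6)/(2d)}$, $m^{5/(2d-2)+\varepsilon}R$ and $m^{\varepsilon-1/(4d-4)-\kappa/2}$.

*Step 1: a small variance restricts the spectrum.* Apply Lemma 3.2 to the spaces of Lemma 3.1, using part 1) for $\omega\ge n$ and part 2) for $\omega\le n$. When $T(\omega)>0$, we may take $\theta=cT(\omega)$ and $\theta=(\omega/(2n))^{C_1n}T(\omega)$, respectively. All these spaces have dimension at least $cA^dmR$, whereas $E\|\zeta\|_B^2\le R$. For large $A$ this forces $\theta<1$, and then $\theta^2$ times the dimension is at most $CmR$. Hence (16) holds, and

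$$T(\omega)\le C(n/\omega)^{d/2}\qquad\text{for }\omega\ge n.\tag{23}$$

*Step 2: the high frequencies.* Below, $\omega$ runs over $\{n,2n,4n,\dots\}$. Put

$$D=\max_{\omega>\Omega}\omega^{d+2}T(\omega).$$

The maximum exists, because monotonicity and the moment condition imply $\omega^{d+2}\Phi(\omega)\to0$. By (17) and (23),

$$\Lambda(w)\le C\big(n^{d+1}+(n\Omega)^{d/2}+D\Omega^{-2}\big).$$

From (22) we have $R\Omega\le Cm^{-\kappa}$. Therefore

$$n^{d+1}\le CmR\Omega\le Cm^{1-\kappa},\qquad(n\Omega)^d\le Cm^{2+(d-1)\varepsilon}R\Omega\le Cm^{2-\kappa/2}.$$

If $w<1$, then $\Lambda(w)=m/\log^2m$, so $D\ge cm\Omega^2/\log^2m$. Thus

$$\text{either }w=1\text{ or }D\ge m\Omega.\tag{24}$$

Moreover, (22), (23) and $\Omega^{d-1}\ge m$ give

$$1+\sum\omega^3T(\omega)\le C\big(n^3+n^{d/2}\Omega^{3-d/2}\big)\log m+CD\Omega^{1-d}\le o(R^{-1/2})+\frac{CD}m.\tag{25}$$

*Step 3: the contradiction.* Let $u$ be the noise-free output for $(0,1)$. Apply Lemma 3.5 at the deterministic frequency that attains $D$. Together with Markov's inequality, it shows that with probability at least $1/2$,

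$$w\|u\|_T^2\le CR^{1/2},\qquad D\|u\|_T^2\le Cm\Omega R^{1/2},\qquad\|u\|_B^2+\|\partial u-1\|_S^2\le CR.$$

In both cases of (24) we get $\|u\|_T^2\le CR^{1/2}$. Now (18), (25) and (22) yield

$$\|\partial u\|_S^2\le Cn^{6+3\varepsilon}R+o(1)+C\Omega R^{1/2}=o(1).$$

This contradicts $\|\partial u-1\|_S^2\le CR$.

*Proof of 2).* Here we estimate the two terms of (10) directly. Put $t=\omega^{-7/4}$, and let $H_0,H_1$ be the spaces of the two terms in (13). By the theorem on sums of kernels [18], we may minimize (2) over $H=H_0\times H_1$. A pair acts as the function $f=f_0+f_1$ and has the penalty $\|f_0\|_{H_0}^2+\|f_1\|_{H_1}^2$. The forms (9), Proposition 2.1 and (21) apply to pairs without change. We write $a\lesssim b$ for $a\le Cm^{C_0/s}b$, where $C_0$ depends only on $d$.

*Step 1: pointwise bounds.* We have

$$\|f_1\|_B^2\le Ct\|f_1\|_{H_1}^2,\qquad\sup f_1^2\le Ct\omega^d\|f_1\|_{H_1}^2,\qquad\|f_0\|_{C^1(B)}^2\lesssim Q(f).\tag{26}$$

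The first two bounds follow from the spectral density. They give $\|f_0\|_B^2\le CQ(f)$, and in the Sobolev space $W_2^s(B)$ we have $\|f_0\|_{W_2^s}^2\le CmQ(f)$. The third bound then follows from

$$\|f_0\|_{C^1(B)}\le C\|f_0\|_B^{1-(d+1)/s}\|f_0\|_{W_2^s}^{(d+1)/s}.$$

Let $Y$ run over an orthonormal basis of spherical harmonics, and let $v_Y\in H_1$ represent $L_Y$. By the Funk-Hecke formula, the $v_Y$ are orthogonal in $H_1$ and $\partial v_Y=M_YY$, where $M_Y=\|v_Y\|_{H_1}^2$ depends only on the degree $k$ of $Y$. Lemma 3.6 with $a=s$ and $a=2s$ gives

$$M_Y\sim\omega^{5/4}(1+k/\omega)^{3-2s},\qquad\|v_Y\|_2^2\le C\omega^{-3}M_Y^2.\tag{27}$$

Splitting the sum at $k=\omega^{1+2/(2s-3)}$, we obtain

$$\sum_Y\frac{M_Y}{1+M_Y}\lesssim\omega^{d-1}.\tag{28}$$

Let $U$ be the closed span of the $v_Y$, so that $U^\perp=\{f_1\in H_1:\partial f_1=0\}$. If $\sum a_Yv_Y$ is the projection of $f_1$ onto $U$, then by (26),

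$$\sum_Ya_Y^2M_Y(1+M_Y)\le\|f_1\|_{H_1}^2+\|\partial f_1\|_S^2\lesssim Q(f).\tag{29}$$

Apply the Cauchy-Schwarz inequality and the addition formula to $\partial f_1=\sum a_YM_YY$. With (28) and (29), this gives $\sup_S(\partial f_1)^2\lesssim\omega^{d-1}Q(f)$. Also $t\omega^d\le\omega^{d-1}=m^{1-\varepsilon}$. So for large $s$, (11) holds with $\Lambda=Cm^{1-\varepsilon/2}$ and $A\le Cm^C$. By part 1) of Proposition 2.1, it suffices to work on $\mathcal E$.

On the subspace $V_1=H_0\times U$, (26)-(29) give the stronger bound $f(x)^2\le\tau_1(x)Q(f)$, with

$$\tau_1(x)\lesssim1+\sum_Y\frac{v_Y(x)^2}{M_Y(1+M_Y)},\qquad\int_B\tau_1\,dx\lesssim1+\omega^{d-4}.\tag{30}$$

*Step 2: the bias.* Extend $f^*$ to $v_0\in H_0$ with $\|v_0\|_{H_0}^2\le C/m$. Write $g-\partial f^*=\sum h_YY$, and put

$$v_1=\sum_Yh_YM_Y^{-1}v_Y,\qquad v=(v_0,v_1).$$

Then $\partial v=g$. The $h_Y$ decay faster than any power of the degree, so (27) and (29) give

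$$\|v_1\|_B^2\le C\omega^{-3},\qquad\langle v_1,f_1\rangle_{H_1}^2\le\Big(\sum_Yh_Y^2M_Y^{-2}\Big)\|\partial f_1\|_S^2\lesssim\omega^{-5/2}Q(f).$$

The normal equations for $u$ imply

$$\hat Q(v-u,f)=\langle v_0,f_0\rangle_{H_0}+\langle v_1,f_1\rangle_{H_1}+\langle v_1,f\rangle_m.$$

Taking $f=v-u$, we get $Q(v-u)\lesssim m^{-1}+\omega^{-5/2}+\|v_1\|_m^2$ on $\mathcal E$. Since $E\|v_1\|_m^2\le C\omega^{-3}$, the first term of (10), on $\mathcal E$, is $\lesssim m^{-1}+\omega^{-5/2}$.

*Step 3: the interior variance.* For each bounded functional $L$, the definition of $\zeta=(\zeta_0,\zeta_1)$ gives $E_\eta L(\zeta)^2\le\frac{\sigma^2}m\sup_fL(f)^2/\hat Q(f)$. With $L(f)=f_0(x)$ and (26), this gives $E_\eta\|\zeta_0\|_B^2\lesssim m^{-1}$. By (26) and (21),

$$E_\eta\|\zeta_1\|_B^2\le Ct\,E_\eta\hat Q(\zeta)\lesssim\frac{t(1+t\omega^d)}m\le m^{-1}+\omega^{-5/2}.$$

*Step 4: the boundary variance.* Let $V_2=\{0\}\times U^\perp$. The decomposition $H=V_1\oplus V_2$ is orthogonal for the form $\hat Q(f)-\|f\|_m^2$. For a subspace $V$ with this form, let $mG_V$ be the Gram matrix of the evaluations at $x_1,\dots,x_m$. Then $\operatorname{df}(V)=\operatorname{tr}[G_V(G_V+I)^{-1}]$ and $G_H=G_{V_1}+G_{V_2}$. Since $(G_H+I)^{-1}\preceq(G_{V_j}+I)^{-1}$ for $j=1,2$,

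$$\operatorname{df}(H)\le\operatorname{df}(V_1)+\operatorname{df}(V_2).$$

We have $\partial\zeta=\partial(\zeta-\zeta_{V_2})$. So (21) gives, on $\mathcal E$,

$$E_\eta\|\partial\zeta\|_S^2\le2E_\eta\big(\hat Q(\zeta)-\hat Q(\zeta_{V_2})\big)\le\frac{2\sigma^2}m\operatorname{df}(V_1)\le\frac{4\sigma^2}{m^2}\sum_{i=1}^m\tau_1(x_i).$$

By (30), the expectation of the right side is $\lesssim(1+\omega^{d-4})/m\le m^{-1}+\omega^{-3}$. Altogether $\mathcal R\lesssim m^{-1}+\omega^{-5/2}$, which proves 2) for large $s$.

*Proof of 3).* Let $G(x)=e^{-|x|^2/2}$. The space consists of the functions $f=G\sum c_\alpha x^\alpha$, with $\|f\|_K^2=\sum\alpha!\,c_\alpha^2$. The homogeneous part of degree $j$ of the series is bounded on $B$ by $\|f\|_K/\sqrt{j!}$. By Markov's inequality and $(3n)!\ge n^{3n}$,

$$f=Gp+r,\qquad p\in\Pi_{3n},\qquad\|r\|_{C^1(B)}^2\le C\lambda\|f\|_K^2.$$

On $S$, the function $\partial(Gp)$ is a polynomial of degree at most $3n$. So Proposition A1 gives (11) with $\tau=Cn^d/\theta_n$, $\Lambda=Cn^{d+1}$ and $A=Cn^{2n}$. Thus $\int_B\tau\le Cn^d$. The term $A\Lambda e^{-cm/\Lambda}$ is negligible, since $m/\Lambda\ge cn^5$.

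Extend $g-\partial f^*$ to a smooth function $h$ on $B$, with bounds uniform over $\mathcal F$. Let $k=\lfloor n/2\rfloor$ and, in the notation of Proposition A1, put

$$p=(f^*/G)_k+b_k\,(h/G)_k\in\Pi_n.$$

Lemma 3.7 gives $\|Gp-f^*\|_B+\|\partial(Gp)-g\|_S\le Cn^{-3}$. The coefficient bound gives $\lambda\|Gp\|_K^2\le n^{-2n}n!\,C^n$. Hence $\mathcal K\le Cn^{-6}$, and Proposition 2.1 yields $\mathcal R\le C(n^{-6}+n^d/m)\le Cm^{-6/(d+6)}$. ∎

*Proof of Theorem 2.2.* With $h$ as above, let $v=f^*+b_nh$. Then $\partial v=g$ and $\|v-f^*\|_B\le Cn^{-3}$. For $2\le k\le n$, the approximant $b_kh_k$ gives $E_{2k}(b_nh)\le Ck^{-\mu-3}$. For $k>n$, the approximant $b_nh_k$ gives $E_{2k}(b_nh)\le Ck^{-s-1}$. Also $E_k(f^*)\le Ck^{-s-1}$. Since $s>\mu+3$, (8) gives $\|v\|_K^2\le Cn^{2(s-\mu-3)}$. Therefore $\mathcal K\le Cn^{-6}$.

Next let $f\in H_K$ and $k\ge1$. Group the orthogonal series of $f$ as

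$$f=p+\sum_{j=2k,4k,\dots}r_j,\qquad p\in\Pi_k,\quad r_j\in\Pi_j,\quad\|r_j\|_*\le Cj^{-s}\|f\|_K.$$

Apply (31) to each $r_j$, using $\theta_j\ge(k/j)\theta_k$, and to $p=f-\sum r_j$. The resulting geometric series converges because $2s>d+2\mu+1$. We obtain

$$f(x)^2\le\frac{Ck^d}{\theta_k(x)}\Big(\|f\|_B^2+\theta_k(x)^{-2\mu}k^{-2s}\|f\|_K^2\Big).$$

Now choose the degree according to the point: $k=\lceil n(n\theta_n(x))^{-\mu/s}\rceil$. The number being rounded lies in $[\frac12,n]$. So $\theta_k(x)\ge\theta_n(x)$ and $\theta_k(x)^{-2\mu}k^{-2s}\le\lambda$. We may therefore take

$$\tau=Cn^d(n\theta_n)^{-d\mu/s}\theta_n^{-1}\le Cn^{d+1}.$$

Since $d\mu>s$, the substitution $\theta=\sqrt{1-|x|^2}$ gives

$$\int_B\tau\,dx\le Cn^d\int_0^1(1+n\theta)^{-d\mu/s}\,d\theta\le Cn^{d-1}.$$

The same grouping with $k=n$, together with the Nikolskii inequality on $S$, gives

$$\sup_S(\partial f)^2\le Cn^{d-1}\big(\|\partial f\|_S^2+n^{-2s}\|f\|_K^2\big)\le Cn^{d-1}Q(f).$$

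So Proposition 2.1 applies with $\Lambda=Cn^{d+1}$ and $A=C/\lambda$. It yields $\mathcal R\le C(n^{-6}+n^{d-1}/m)$, which is (14). ∎

## Appendices

### Appendix 1. Polynomial Inequalities

**Proposition A1.** *Let $k\ge1$, $p\in\Pi_k$ and $\theta_k(x)=\sqrt{1-|x|^2}+1/k$.*

1) *We have $\sup_B|\nabla p|\le Ck^2\sup_B|p|$ (Markov) and $\sup_Sp^2\le Ck^{d-1}\|p\|_S^2$ (Nikolskii). The absolute values of the monomial coefficients of $p$ have sum at most $C^k\|p\|_B$.*

2) *For $F\in C^\infty(B)$ there are $F_k\in\Pi_k$ with $\|F-F_k\|_{C^1(B)}\le C_Nk^{-N}$ for every $N$, uniformly on bounded subsets of $C^\infty(B)$.*

3) *For $\mu\ge0$ and $x\in B$,*
$$p(x)^2\le\frac{Ck^d}{\theta_k(x)}\int_Bp(y)^2\min\Big\{1,\frac{W_\mu(y)}{\theta_k(x)^{2\mu}}\Big\}\,dy.\tag{31}$$
*In particular, $\sup_Bp^2\le Ck^{d+2\mu+1}\|p\|_\mu^2$.*

*Proof.* The two inequalities in 1) are classical (for the sphere see [19]). The coefficient bound follows by expanding $p$ in tensor Legendre polynomials on a cube inside $B$. For 2), see [20].

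For 3), we use Theorem 4.2, Proposition 4.5 and (4.21) in the arXiv version of [21], where the weight parameter is $\mu+\frac12$. They provide a metric $\varrho$ with $\theta_k(y)\le C\theta_k(x)(1+k\varrho(x,y))$, and a kernel $\mathcal L_k$ such that

$$p(x)=\int_B\mathcal L_k(x,y)p(y)W_\mu(y)\,dy,\qquad\int_B|\mathcal L_k(x,y)|W_\mu(y)\,dy\le C,$$

$$|\mathcal L_k(x,y)|\le C_Nk^d\theta_k(x)^{-2\mu-1}(1+k\varrho(x,y))^{-N}\quad\text{for every }N.$$

By the Cauchy-Schwarz inequality, $p(x)^2\le C\int_B|\mathcal L_k|p^2W_\mu$. Taking $N\ge2\mu$ and using $W_\mu\le\theta_k^{2\mu}$ gives (31). ∎

### Appendix 2. A Concentration Inequality

**Proposition A2.** *Let $v_1,\dots,v_m$ be i.i.d. vectors in a separable Hilbert space. Suppose that $\|v_i\|^2\le\Lambda$ with $\Lambda\ge1$, and that $\Sigma=E\,v_1\otimes v_1\preceq I$. Then, with absolute constants,*

$$P\Big(\Big\|\frac1m\sum_{i=1}^mv_i\otimes v_i-\Sigma\Big\|>\frac14\Big)\le C\Lambda e^{-cm/\Lambda}.$$

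*Proof.* The bound is trivial unless $m/\Lambda$ is large. In finite dimension, apply the intrinsic dimension Bernstein inequality (Theorem 7.3.1 of [22]). The centered summands have norm at most $\Lambda/m$. For any unit vector $v$, their total variance is dominated by $\frac\Lambda m(\Sigma+v\otimes v)$. This operator has norm at most $2\Lambda/m$ and intrinsic dimension at most $\Lambda+1$. The general case follows by taking increasing finite-dimensional projections. ∎
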